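\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs,adjustbox,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\score}{\textsc{SCore}}
\newcommand{\cascade}{\textsc{Cascade}}
\newcommand{\core}{\mathrm{Core}}
\newcommand{\Top}{\mathrm{Top}_k}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Online Subset Selection with the Best Choice of Core Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a learner who picks $k$ out of $N$ elements on each round and then observes a monotone submodular reward function. The \score{} policy of Sahoo et al.\ (2022) replaces each reward function by a vector from its core and passes this vector to a linear learner. Up to sublinear regret, it earns a $k/N$ fraction of the reward of the whole ground set. Its authors asked whether a careful choice of the core vectors gives more. We determine how much more, through matching upper and lower bounds. Take as the benchmark $k/\ell$ times the reward of the best fixed set of $\ell$ elements, so that $\ell=N$ gives their augmented regret and $\ell=k$ gives static regret. As $N/k\to\infty$, the best achievable fraction of this benchmark is a staircase. It tends to $1$ when $\ell\gg\sqrt{kN}$, and to $1/s$ when $(N/k)^{1/(s+1)}\ll \ell/k\ll (N/k)^{1/s}$, for every integer $s\ge2$. For static regret, the best approximation ratio is
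\[
(1+o(1))\,\frac{\ln\ln(N/k)}{\ln(N/k)} .
\]
These ratios are attained by a randomized rule, called \cascade{}, which uses $\tilde O(N)$ value queries per round and keeps the original $O(\sqrt T)$ regret term. No rule does better, even with unlimited computation. We also show that the original guarantee is tight, up to a factor $N/(N-1)$, if the rule is deterministic or if the rewards are only assumed to have a non-empty core. We end with some open problems.
\end{abstract}

\section{Introduction}\label{intro}
In \emph{online subset selection}, a learner repeatedly chooses $k$ elements of a ground set $[N]$ and is paid according to a set function that is revealed afterwards. The problem generalizes prediction with expert advice, and it models tasks such as caching, sensor placement and ad selection. When the rewards are linear, it is enough to learn the inclusion probability of each element \citep{mss22}.

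\citet{score} proposed a simple way of carrying this solution over to non-linear rewards. Their \score{} policy treats each reward function as a cooperative game. It divides the value of the game among the elements according to a vector in the \emph{core}, and it favors the elements that have accumulated the most credit. The resulting guarantee, stated in terms of \emph{augmented regret}, is a $k/N$ fraction of the reward of $[N]$.

This guarantee holds for every choice of the core vectors, and a uniformly random $k$-set meets it too. However, the core of a submodular function can be very large. It contains a marginal vector for each of the $N!$ orderings of the elements. If the best $k$-set in hindsight were always placed first, it would be credited with its entire reward, and \score{} would have sublinear static regret with no approximation loss. Thus the value of the method depends on how well the core vectors can be chosen \emph{online}. Whether optimizing this choice gives stronger bounds is the third open problem of \citet{score}. We answer it here. Table~\ref{comparison} summarizes the results, and Section~\ref{related} reviews earlier work.

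\subsection*{Our Contributions}
\begin{enumerate}
\item In Section~\ref{rules}, we introduce benchmarks indexed by $k\le\ell\le N$ that interpolate between static and augmented regret. Theorem~\ref{main} bounds the best ratio of \score{} against each of them, from both sides, in terms of one explicit parameter. The ratio falls through the values $1,\frac12,\frac13,\ldots$ in sharp steps, and it ends at $(1+o(1))\ln\ln(N/k)/\ln(N/k)$ for static regret (Corollary~\ref{staircase}).

\item In Section~\ref{cascade-section}, we give an efficient rule, \cascade{}, that attains these ratios. It changes only the ordering along which the marginal vector is computed. The linear learner and the sampler of \score{} stay as they are, while the loss factor for static regret drops from $N/k$ to less than $\ln(N/k)$.

\item In Section~\ref{lower}, we construct coverage functions on which no rule does better. The bound is information-theoretic, and it applies to the reward that the policy actually collects.

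\item We show that the improvement needs both submodularity and randomness that is correlated across rounds (Propositions~\ref{fresh} and~\ref{xos}). In particular, the Shapley value and independently drawn marginal vectors give essentially nothing beyond the original bound in the worst case.
\end{enumerate}

\begin{table}[t]
\caption{Fraction of the benchmark $\frac k\ell\OPT_\ell$ that \score{} earns*}
\label{comparison}
\centering
\begin{adjustbox}{max width=\textwidth}
\begin{tabular}{lllll}
\toprule
Result & Rewards & Choice of core vectors & Static ($\ell=k$) & On step $s$\\
\midrule
\citet{score} & non-empty core & arbitrary & $\ge k/N$ & $\ge \ell/N$\\
Proposition~\ref{xos} & non-empty core & arbitrary & $\le k/(N-1)$ & $\le \ell/(N-1)$\\
Proposition~\ref{fresh} & submodular & deterministic & $\le k/(N-1)$ & $\le \ell/(N-1)$\\
Theorem~\ref{achievability} & submodular & \cascade{} & $\ge(1-o(1))\frac{\ln\lambda}{\lambda}$ & $\ge(1-o(1))/s$\\
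Theorem~\ref{converse} & submodular & arbitrary & $\le(1+o(1))\frac{\ln\lambda}{\lambda}$ & $\le(1+o(1))/s$\\
\bottomrule
\end{tabular}
\end{adjustbox}

\smallskip
{\raggedright\small *All entries are worst-case ratios. Here $\lambda=\ln(N/k)\to\infty$, and step $s$ is the range $(N/k)^{1/(s+1)}\ll\ell/k\ll(N/k)^{1/s}$.\par}
\end{table}

\section{Preliminaries}\label{prelim}
Let $1\le k<N$ and $\lambda=\ln(N/k)$. An oblivious adversary fixes reward functions $f_1,\ldots,f_T:2^{[N]}\to[0,1]$ with $f_t(\emptyset)=0$. Except in Proposition~\ref{xos}, they are monotone and submodular. We write $f(i\mid S)=f(S\cup\{i\})-f(S)$. For a vector $\bm g$, we write $\bm g(S)=\sum_{i\in S}g_i$ and $\Top(\bm g)=\max_{|S|=k}\bm g(S)$. The core of $f$ (the $1$-core of \citealp{score}) is
\[
\core(f)=\{\bm g\in\mathbb R^N:\ \bm g(S)\le f(S)\ \ \forall S\subseteq[N],\ \ \bm g([N])=f([N])\}.
\]
Core vectors are non-negative, since $g_i\ge f([N])-f([N]\setminus\{i\})$. Hence their $\ell_1$-norm is at most one. The \emph{marginal vector} of an ordering of $[N]$ assigns to each $i$ the value $f(i\mid P)$, where $P$ is the set of predecessors of $i$. If $f$ is submodular, every marginal vector belongs to $\core(f)$ \citep{edmonds,shapley}.

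\paragraph{The \score{} policy:} Let $\Delta^N_k=\{\bm p\in[0,1]^N:\sum_ip_i=k\}$. The policy maintains the vector of \emph{credits} $\bm G_t=\bm g_1+\cdots+\bm g_t$. On round $t$ it computes
\begin{equation}\label{ftrl}
\bm p_t=\arg\max_{\bm p\in\Delta_k^N}\Big[\langle\bm G_{t-1},\bm p\rangle-\frac1\eta\sum_{i}p_i\ln p_i\Big],\qquad \eta=\sqrt{\frac{k\lambda}{4T}},
\end{equation}
and draws a $k$-set $S_t$ that contains each element $i$ with probability $p_{t,i}$. It then observes $f_t$ and chooses some $\bm g_t\in\core(f_t)$. The details of the sampler will not matter.

We use the following bound for linear rewards (\citealp{mss22}; see \citealp[Theorem~1]{score}). For every sequence of vectors with $\|\bm g_t\|_2\le\sqrt2$, the update \eqref{ftrl} satisfies
\begin{equation}\label{linear-regret}
\Top(\bm G_T)-\sum_{t=1}^T\langle\bm g_t,\bm p_t\rangle\le4\sqrt{kT\lambda}.
\end{equation}
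The next lemma contains all that we need to know about the policy.

\begin{lemma}\label{learner}
The following hold however the core vectors are chosen.
\begin{enumerate}
\item[(a)] $\sum_{t=1}^T\E[f_t(S_t)]\ge\E[\Top(\bm G_T)]-4\sqrt{kT\lambda}$.
\item[(b)] If $|D|=k$, $i\notin D$, and $G_{t-1,d}\ge G_{t-1,i}+\Gamma$ for all $d\in D$, then $p_{t,i}\le e^{-\eta\Gamma}$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{learner-proof}.

\section{Selection Rules and Benchmarks}\label{rules}
We now make the open problem precise and state our answer.

\begin{definition}[Selection rule]
A selection rule chooses $\bm g_t\in\core(f_t)$ on each round $t$. The choice may depend on the parameters of the problem (including $T$), on $f_1,\ldots,f_t$, on $S_1,\ldots,S_t$, and on private randomness. Its computational power is unrestricted.
\end{definition}

For $k\le\ell\le N$, define
\[
\OPT_\ell=\max_{|S|=\ell}\sum_{t=1}^Tf_t(S),\qquad \B_\ell=\frac k\ell\,\OPT_\ell .
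\]
Thus $\B_N$ is the benchmark in augmented regret, and $\B_k$ is the benchmark in static regret. By submodularity, a uniformly random $\ell$-subset of an $\ell'$-set retains at least an $\ell/\ell'$ fraction of its value in expectation. So $\B_N\le\B_{N-1}\le\cdots\le\B_k$.

\begin{definition}[Achievable ratio]
Fix $N$, $k$ and $\ell$. A rule achieves the ratio $\gamma$ if \score{}, run with this rule, satisfies
\[
\sum_{t=1}^T\E[f_t(S_t)]\ge\gamma\B_\ell-o(T)
\]
as $T\to\infty$, uniformly over the reward sequences. The supremum of the ratios achieved by selection rules is denoted by $\gamma^*(N,k,\ell)$.
\end{definition}

Since $\B_N\ge\frac\ell N\B_\ell$, the main theorem of \citet{score} shows that every rule achieves $\ell/N$. The rewards $f_t(S)=|S|/N$ show that $\gamma^*\le1$. The position of $\gamma^*$ in this range is governed by the numbers
\begin{equation}\label{omega}
\omega_s=\frac{k}{s\ell}\Big(\frac N\ell\Big)^{1/s},\qquad s=1,2,\ldots
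\end{equation}

\begin{theorem}[Optimal choice of core vectors]\label{main}
For all $k\le\ell\le N$ and every integer $s\ge1$,
\[
\gamma^*(N,k,\ell)\ge\frac{1-9\,\omega_s^{1/5}}{s}.
\]
Moreover, if $\omega_s\ge6$, then
\[
\gamma^*(N,k,\ell)\le\frac{1+2/\omega_s}{s+1}.
\]
\end{theorem}
The two bounds are proved in Sections~\ref{cascade-section} and~\ref{lower}. In the following corollary, $a\ll b$ means $a/b\to0$.

\begin{corollary}\label{staircase}
Let $N/k\to\infty$, with $k$ either bounded or growing.
\begin{enumerate}
\item[(a)] If $\ell\gg\sqrt{kN}$, then $\gamma^*(N,k,\ell)\to1$.
\item[(b)] If $s\ge2$ is a fixed integer and $(N/k)^{1/(s+1)}\ll\ell/k\ll(N/k)^{1/s}$, then $\gamma^*(N,k,\ell)\to1/s$.
\item[(c)] $\gamma^*(N,k,k)=(1+o(1))\dfrac{\ln\ln(N/k)}{\ln(N/k)}$.
\end{enumerate}
\end{corollary}
The calculation is in Appendix~\ref{staircase-proof}.

\paragraph{Discussion:} Parts (a) and (b) locate the point up to which the augmented regret theorem can be strengthened. At a vanishing relative loss, the ground set in its benchmark can be replaced by the best set of $\ell\gg\sqrt{kN}$ elements, with the fraction $k/N$ raised to $k/\ell$. This can enlarge the benchmark by a factor of almost $\sqrt{N/k}$. As soon as $\ell\ll\sqrt{kN}$, at least half of the benchmark is lost asymptotically.

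The theorem also solves a problem about cooperative games that makes no reference to learning. Suppose that games arrive one by one, that each must be settled at once by a core allocation, and that we want to maximize the total credit $\Top(\bm G_T)$ of the $k$ best-paid players. The offline optimum is $\OPT_k$. Both bounds of Theorem~\ref{main} remain valid when the reward of \score{} is replaced by $\Top(\bm G_T)$. The first is proved in that form, and the second transfers through Lemma~\ref{learner}(a). Hence part (c) is also the optimal asymptotic competitive ratio for this problem.

\section{\cascade{} -- an Efficient Selection Rule}\label{cascade-section}
By Lemma~\ref{learner}(a), our task is to concentrate credit on a few elements. The rule keeps a list of elements and puts them first, in order of admission, when it computes the marginal vector. Each element outside the list has a counter, which records the marginal reward that it would have added to the list. The element is admitted when the counter reaches a random threshold. Random activation of this kind goes back to \citet{aafl}. Counting the uncovered reward and crediting the earliest active element follow \citet{kmps}.

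In those works, the number of admissions is limited by the budget. We admit many more than $k$ elements and use only the best $k$ admissions in hindsight. The thresholds are designed so that either there are few admissions, which then share a substantial reward, or there are so many that $k$ of them turn out well. Since $\OPT_\ell$ is unknown, we keep one list, or \emph{layer}, for each scale. Larger scales have priority.

Fix an integer $s\ge1$ and $0<\eps\le1/6$. Let $\phi(y)=\min\{1,\max\{0,y\}\}$, and set
\begin{equation}\label{parameters}
m=\Big(\frac N\ell\Big)^{1/s},\qquad q=\frac{2km}{\eps^2N},\qquad H(x)=q\sum_{a=0}^\infty m^a\,\phi\Big(\frac{x-a}{\eps}\Big).
\end{equation}
The function $H$ is continuous, non-decreasing and unbounded, and it vanishes on $(-\infty,0]$. The scales are
\[
L_j=\frac{T(1-\eps)^j}{\ell(s+2\eps)},\qquad j=1,\ldots,J,\qquad J=1+\lceil\eps^{-1}\ln T\rceil .
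\]
For each layer $j$ and element $i$, draw an independent exponential variable $\xi_{j,i}$ of mean one, and define the threshold
\[
\tau_{j,i}=\min\{u\ge0: H(u/L_j)\ge\xi_{j,i}\}.
\]
The rule is given in Algorithm~\ref{cascade-alg}. It makes $O(NJ)$ value queries per round, all to the current reward function.

\begin{algorithm}[t]
\caption{The \cascade{} selection rule}\label{cascade-alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Reward functions $\{f_t\}_{t\ge1}$ and thresholds $\{\tau_{j,i}\}$.
\STATE \textbf{Output:} Vectors $\bm g_t\in\core(f_t)$.
\STATE Start with empty lists $A_1,\ldots,A_J$ and counters $u_{j,i}=0$.
\FOR{$t=1,\ldots,T$}
\STATE Let $\pi$ be the empty list.
\FOR{$j=1,\ldots,J$}
\STATE Append the elements of $A_j$ to $\pi$ in order, skipping those already in $\pi$.
\FOR{each $i\notin A_j$, in increasing order}
\STATE $u_{j,i}\gets u_{j,i}+f_t(i\mid\pi)$. If $u_{j,i}\ge\tau_{j,i}$, append $i$ to $A_j$ and to $\pi$.\label{inspect}
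\ENDFOR
\ENDFOR
\STATE Append the remaining elements to $\pi$. Let $\bm g_t$ be the marginal vector of $f_t$ along $\pi$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret bound with \cascade{}]\label{achievability}
Suppose that $\omega_s\le\eps^5/5$. If $\OPT_\ell\ge1$, then with probability at least $1-2\eps$,
\begin{equation}\label{credit-bound}
\Top(\bm G_T)\ge\frac{1-4\eps}{s}\,\B_\ell .
\end{equation}
Consequently, on every reward sequence, \score{} with the \cascade{} rule satisfies
\begin{equation}\label{regret-bound}
\frac{1-6\eps}{s}\,\B_\ell-\sum_{t=1}^T\E[f_t(S_t)]\le4\sqrt{kT\ln\frac Nk}+1 .
\end{equation}
\end{theorem}

Taking $\eps=(5\omega_s)^{1/5}$ gives the first bound of Theorem~\ref{main}, because $6\cdot5^{1/5}<9$. If this value of $\eps$ exceeds $1/6$, that bound is negative and holds trivially.

\subsection{Analysis}
Fix a reward sequence with $\OPT_\ell\ge1$, and let $O$ be an optimal $\ell$-set. Let $j^*$ be the smallest integer $j$ with $T(1-\eps)^j\le(1-\eps)\OPT_\ell$. Since $1\le\OPT_\ell\le T$, we have $1\le j^*\le J$. The scale $L=L_{j^*}$ satisfies
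\begin{equation}\label{scale}
(1-\eps)^2\,\OPT_\ell<\ell(s+2\eps)L\le(1-\eps)\,\OPT_\ell .
\end{equation}
Later layers do not affect earlier ones. From now on we consider only the layers $j\le j^*$.

An execution of line~\ref{inspect} is called an \emph{inspection} and is indexed by $(j,t,i)$. It is \emph{successful} if it admits $i$ to $A_j$. We attach two numbers to each inspection.
\begin{itemize}
\item Let $P$ be the content of $A_j$ just before the inspection, and let $W_{j,t'}$ be the union of $A_1,\ldots,A_{j-1}$ at the end of round $t'$. The \emph{prospect} of the inspection is
\begin{equation}\label{prospect}
\sum_{t'=t}^Tf_{t'}(i\mid P\cup W_{j,t'}).
\end{equation}
This is the credit that $i$ will collect through layer $j$ if it is admitted now. The inspection is \emph{good} if its prospect is at least $L$.
\item If the inspection raises the counter from $u$ to $u'$, its \emph{exposure} is
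\[
H\big(\min\{u',\tau_{j,i}\}/L_j\big)-H(u/L_j).
\]
\end{itemize}
Let $X$ be the number of successful inspections and $Y$ the total exposure. Let $X^\circ$ and $Y^\circ$ be the same quantities restricted to good inspections. Let $C$ be the sum of the prospects of the successful inspections. Finally, let $v_{j,i}$ be the smaller of $\tau_{j,i}$ and the final value of $u_{j,i}$.

We use three lemmas, which are proved in Appendices~\ref{hazard-proof}--\ref{martingale-proof}.

\begin{lemma}\label{hazard}
For all real $x$ and all $0<y\le1$,
\begin{align}
H(x)&\le2m\,H(x-y)+\frac{qy}{\eps},\label{H1}\\
H(x-1)&\ge\frac{2k}{\eps^2\ell}\,(x-s-\eps).\label{H2}
\end{align}
\end{lemma}

\begin{lemma}\label{pathwise}
The following hold with probability one.
\begin{enumerate}
\item[(a)] The prospects of any $k$ or fewer successful inspections sum to at most $\Top(\bm G_T)$.
\item[(b)] $\OPT_\ell\le C+\sum_{i\in O}v_{j^*,i}$.
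\item[(c)] The inspections of element $i$ in layer $j$ have total exposure $H(v_{j,i}/L_j)$. The good ones among them have total exposure at least $H((v_{j,i}-L)/L_j)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{martingale}
With probability at least $1-2\eps$,
\begin{equation}\label{event}
X\le2Y+\ln\frac1\eps\qquad\text{and}\qquad Y^\circ\le2\Big(X^\circ+\ln\frac1\eps\Big).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{achievability}]
We show that \eqref{event} implies \eqref{credit-bound}. Suppose first that $X^\circ\ge k$. Then Lemma~\ref{pathwise}(a) and \eqref{scale} give
\[
\Top(\bm G_T)\ge kL>\frac{(1-\eps)^2}{s+2\eps}\,\B_\ell\ge\frac{1-4\eps}{s}\,\B_\ell .
\]
Suppose now that $X^\circ<k$. Since $1+\ln(1/\eps)\le1/\eps$, the event \eqref{event} gives
\begin{equation}\label{small-exposure}
Y^\circ\le2k/\eps .
\end{equation}
This bound has two consequences.

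\emph{The admitted elements collect a large reward.} By Lemma~\ref{pathwise}(c) and \eqref{H2},
\[
Y^\circ\ge\sum_{i\in O}H\Big(\frac{v_{j^*,i}}L-1\Big)\ge\frac{2k}{\eps^2\ell}\Big(\frac1L\sum_{i\in O}v_{j^*,i}-\ell(s+\eps)\Big).
\]
Together with \eqref{small-exposure} and \eqref{scale}, this yields $\sum_{i\in O}v_{j^*,i}\le\ell(s+2\eps)L\le(1-\eps)\OPT_\ell$. Hence, by Lemma~\ref{pathwise}(b),
\begin{equation}\label{large-reward}
C\ge\eps\,\OPT_\ell .
\end{equation}

\emph{There are few admissions.} Apply \eqref{H1} with $x=v_{j,i}/L_j$ and $y=L/L_j=(1-\eps)^{j^*-j}$, and sum over $i\in[N]$ and $j\le j^*$. By Lemma~\ref{pathwise}(c), \eqref{small-exposure} and \eqref{parameters},
\[
Y\le2mY^\circ+\frac{Nq}{\eps}\sum_{j\le j^*}(1-\eps)^{j^*-j}\le\frac{4km}{\eps}+\frac{2km}{\eps^4}.
\]
Using \eqref{event} and $9\eps^3\le1$, we obtain
\begin{equation}\label{few}
X\le\frac{9km}{\eps}+\frac{4km}{\eps^4}\le\frac{5km}{\eps^4}.
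\end{equation}

Apply Lemma~\ref{pathwise}(a) to the $\min\{k,X\}$ successful inspections with the largest prospects. By \eqref{large-reward} and \eqref{few},
\[
\Top(\bm G_T)\ge\min\Big\{1,\frac kX\Big\}\,C\ge\frac{\eps^5}{5m}\,\OPT_\ell\ge\frac{\omega_s}{m}\,\OPT_\ell=\frac{\B_\ell}{s}.
\]
Thus \eqref{credit-bound} holds in both cases, and so $\E[\Top(\bm G_T)]\ge(1-6\eps)\B_\ell/s$. Lemma~\ref{learner}(a) now gives \eqref{regret-bound} when $\OPT_\ell\ge1$. When $\OPT_\ell<1$, we have $\B_\ell<1$ and \eqref{regret-bound} is immediate.
\end{proof}

\section{Lower Bounds}\label{lower}
\subsection{Arbitrary Selection Rules}
The hard instance has $s+1$ stages. The optimal elements are useful in every stage, but they are hidden among elements that drop out. A rule therefore carries almost no credit from one stage to the next. We also give $k$ decoy elements a head start of slightly more than one stage, which keeps the learner on the decoys nearly all the time.

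\begin{theorem}[Lower bound for all rules]\label{converse}
If $\omega_s\ge6$, then no selection rule achieves a ratio larger than $(1+2/\omega_s)/(s+1)$. This holds even if all rewards are weighted coverage functions.
\end{theorem}

\begin{proof}
Let $m=(N/\ell)^{1/s}$, so that $m=\omega_ss\ell/k\ge6$, and let $n=\lfloor m\rfloor-1$. Then $n-1\ge m-3\ge m/2$. Also $n^s\le m^s-1$, which gives $k+\ell n^s\le N$.

\emph{The instance.} Choose a set $D$ of $k$ decoys and $\ell$ blocks of $n^s$ elements, all disjoint. Identify each block with the leaves of a complete $n$-ary tree of depth $s$. In each block $b$, independently pick a uniformly random leaf $o_b$. For $\sigma=0,\ldots,s$, let $R_{b,\sigma}$ be the set of leaves below the ancestor of $o_b$ at depth $\sigma$, and let $R_\sigma=\bigcup_bR_{b,\sigma}$.

Let $Q$ be a large fourth power, and let $\Gamma=Q^{3/4}$. The first $Q+\Gamma$ rounds use the reward $f(S)=|S\cap D|/\ell$. They are followed by stages $\sigma=0,\ldots,s$ of $Q$ rounds each. Stage $\sigma$ uses the reward
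\[
f^{\sigma}(S)=\frac1\ell\,\big|\{b:S\cap R_{b,\sigma}\ne\emptyset\}\big| .
\]
Thus $T=(s+2)Q+\Gamma$. The set $\{o_1,\ldots,o_\ell\}$ earns $1$ in every round of every stage, so
\begin{equation}\label{hard-benchmark}
\B_\ell\ge(s+1)\,\frac{kQ}{\ell}.
\end{equation}

\emph{The credits.} The core of the opening reward is a single point. After the opening, each decoy has credit $(Q+\Gamma)/\ell$ and every other element has credit zero. A vector in $\core(f^\sigma)$ vanishes outside $R_\sigma$, has entries at most $1/\ell$, and sums to one.

Let $Z_\sigma$ be the total credit of $R_\sigma$ at the start of stage $\sigma$, so that $Z_0=0$. At the end of that stage, $R_\sigma$ holds credit $Z_\sigma+Q$. For $\sigma<s$, given everything up to this point, each element of $R_\sigma$ belongs to $R_{\sigma+1}$ with probability $1/n$. Hence $\E Z_{\sigma+1}=(\E Z_\sigma+Q)/n$, and by induction
\begin{equation}\label{carried}
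\E Z_\sigma\le\frac{Q}{n-1}\le\frac{2Q}{m}.
\end{equation}

\emph{The reward.} Suppose that $i\in R_\sigma$ starts stage $\sigma$ with credit $z_i$. Before the $r$\textsuperscript{th} round of the stage, its credit is at most $z_i+(r-1)/\ell$. This exceeds $Q/\ell$ for at most $\ell z_i$ values of $r\in[Q]$. In all other rounds of the stage, $i$ trails every decoy by at least $\Gamma/\ell$, and Lemma~\ref{learner}(b) gives $p_{t,i}\le e^{-\eta\Gamma/\ell}$.

Since $f^\sigma(S)\le|S\cap R_\sigma|/\ell$, the expected reward in stage $\sigma$ is at most $\E Z_\sigma+QNe^{-\eta\Gamma/\ell}$. The last term is $o(Q)$, because $\eta\Gamma=\Theta(Q^{1/4})$. The opening contributes at most $k(Q+\Gamma)/\ell$. Using $Z_0=0$ and \eqref{carried},
\[
\sum_{t=1}^T\E[f_t(S_t)]\le\frac{kQ}\ell+\frac{2sQ}{m}+o(Q)=\frac{kQ}{\ell}\Big(1+\frac2{\omega_s}\Big)+o(Q).
\]
The expectation includes the choice of the leaves $o_b$, so the same bound holds for some fixed choice of them. Comparing with \eqref{hard-benchmark} and letting $Q\to\infty$ proves the theorem.
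\end{proof}

\paragraph{Remarks:} The proof uses only one property of the learner: an element that trails $k$ others by order $T^{3/4}$ is selected with probability $o(1)$. It therefore applies to any regularizer or perturbation with this property, and to any sampler. The theorem does not constrain policies of a different design. For example, \citet{sg} obtain the static ratio $1-e^{-1}$ with $k$ interacting learners. Corollary~\ref{staircase}(c) measures what is lost by replacing them with a single running sum of core vectors.

\subsection{When the Choice Does Not Help}
\cascade{} draws its thresholds once and uses them throughout. Correlation of this kind is necessary. Call a rule \emph{uncorrelated} if, for each fixed reward sequence and each $t$, the conditional mean $\E[\bm g_t\mid\bm g_1,\ldots,\bm g_{t-1}]$ is non-random. This includes every rule in which $\bm g_t$ is a deterministic function of $f_1,\ldots,f_t$, such as the Shapley value or a greedy marginal vector. It also includes marginal vectors along independent random orderings.

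\begin{proposition}\label{fresh}
No uncorrelated rule achieves a ratio larger than $\ell/(N-1)$.
\end{proposition}

The theorem of \citet{score} applies to all rewards with a non-empty core. For this larger class, no rule helps.

\begin{proposition}\label{xos}
If the rewards may be arbitrary monotone functions with a non-empty core, then no rule achieves a ratio larger than $\ell/(N-1)$. This holds even if the same reward is used on every round and it is the maximum of two non-negative linear functions.
\end{proposition}

Both bounds match the ratio $\ell/N$ of an arbitrary rule up to the factor $N/(N-1)$. They are proved in Appendices~\ref{fresh-proof} and~\ref{xos-proof}.

\section{Related Works}\label{related}
\subsection{Online and Offline Submodular Maximization}
\citet{sg} gave the first policy with sublinear $(1-e^{-1})$-regret under a cardinality constraint, and \citet{hls} sharpened the regret bound. For the offline problem, \citet{fss} studied the approximation ratio as a function of $k/N$. \citet{fk} determined this function, also in the bicriteria setting where the solution and the benchmark have different sizes. Their hardness results count value queries, whereas ours hold with complete knowledge of each revealed function. The lower bound of \citet{score} states that the worst-case augmented regret is non-negative. We know of no earlier bound, in either direction, on the effect of optimizing the core vectors.

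\subsection{Picking Winners and Online Covering}
The closest techniques come from problems with irrevocable choices. \citet{aafl} showed how to commit to options whose future performance is within a logarithmic factor of the best, by activating an option with a probability that grows geometrically with its past performance. They applied this idea to online maximum coverage. \citet{bnrs} extended it to weighted rank functions, and \citet{kmps} to covering and scheduling with convex objectives. \citet{gl} studied the related online submodular cover problem.

In our notation, Theorem~2.4 of \citet{kmps} yields $\E[\Top(\bm G_T)]=\Omega(\OPT_k/\log N)$ for coverage rewards when $\OPT_k$ is known in advance. \cascade{} handles all monotone submodular rewards and needs no such knowledge. It also gains a factor of order $\ln\ln(N/k)$ by ranking the admissions in hindsight, and it has the optimal leading constant.

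Random root-to-leaf paths, as in Theorem~\ref{converse}, are a standard source of lower bounds for online set cover \citep{korman}. Misleading a learner with a head start is a familiar device against mean-based algorithms \citep{bmsw}.

\subsection{Online Allocation in Base Polytopes}
\citet{vuong} considers the online choice of a base from each of a sequence of polymatroids, with the aim of making the accumulated loads as equal as possible. Our problem has the same kind of decisions and the opposite objective, since we want the load to be concentrated.

\section{Concluding Remarks and Open Problems}\label{conclusion}
We have determined how far the guarantee of \score{} can be raised by choosing its core vectors well. The optimal ratio is a staircase in the size of the benchmark, and it is attained by an efficient rule. Several questions remain. First, our bounds do not describe the transition between consecutive steps, where $\omega_s$ is a constant. Second, they converge slowly, and the exact static ratio for a fixed value of $k/N$ is unknown. Third, the thresholds of \cascade{} depend on $\ell$, and we do not know whether one rule can be optimal for all $\ell$ at once. Fourth, our lower bound concerns the $1$-core, which is the set that \score{} uses for submodular rewards. Vectors in the larger $\alpha$-cores of \citet{score} can have negative entries, which might be used to cancel the head start of the decoys. Finally, it is natural to ask what replaces $N/k$ when the $k$-sets are replaced by the bases of a matroid.

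\appendix

\section{Proof of Lemma~\ref{learner}}\label{learner-proof}
(a) Condition on the history before $S_t$ is drawn. For every $\bm g\in\core(f_t)$, the conditional mean of $f_t(S_t)$ is at least that of $\bm g(S_t)$, which equals $\langle\bm g,\bm p_t\rangle$. Hence
\[
\E[f_t(S_t)]\ge\E\Big[\max_{\bm g\in\core(f_t)}\langle\bm g,\bm p_t\rangle\Big]\ge\E\langle\bm g_t,\bm p_t\rangle,
\]
even if $\bm g_t$ depends on $S_t$. Summing over $t$ and applying \eqref{linear-regret} proves the claim.

(b) The KKT conditions for \eqref{ftrl} give $p_{t,i}=\min\{1,\nu e^{\eta G_{t-1,i}}\}$ for all $i$, with a common $\nu>0$. In particular, all coordinates are positive. They sum to $k$ and $i\notin D$, so some $d\in D$ has $p_{t,d}<1$. For this $d$ we have $\nu e^{\eta G_{t-1,d}}<1$. Therefore $p_{t,i}\le\nu e^{\eta G_{t-1,i}}\le e^{-\eta\Gamma}$. \qed

\section{Proof of Corollary~\ref{staircase}}\label{staircase-proof}
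By \eqref{omega}, we have $(s\omega_s)^s=(N/k)(k/\ell)^{s+1}$. For fixed $s$, the condition $\ell/k\gg(N/k)^{1/(s+1)}$ therefore gives $\omega_s\to0$, and hence $\gamma^*\ge(1-o(1))/s$. For $s=1$, this and $\gamma^*\le1$ prove (a). For $s\ge2$, the condition $\ell/k\ll(N/k)^{1/s}$ gives $\omega_{s-1}\to\infty$, and hence $\gamma^*\le(1+o(1))/s$. This proves (b).

For (c), note that $\omega_s=e^{\lambda/s}/s$ when $\ell=k$. The choice $s=\lfloor\lambda/\ln\lambda\rfloor$ gives $\omega_s\ge\lambda/s\ge\ln\lambda$. Thus, as soon as $\ln\lambda\ge6$,
\[
\gamma^*(N,k,k)\le\Big(1+\frac2{\ln\lambda}\Big)\frac{\ln\lambda}\lambda=\frac{\ln\lambda+2}{\lambda}.
\]
For any fixed $\delta>0$, the choice $s=\lceil(1+\delta)\lambda/\ln\lambda\rceil$ gives $\omega_s\le\lambda^{1/(1+\delta)}/s\to0$. Hence $\gamma^*(N,k,k)\ge\frac{1-o(1)}{1+\delta}\cdot\frac{\ln\lambda}{\lambda}$. Since $\delta$ is arbitrary, (c) follows. \qed

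\section{Proof of Lemma~\ref{hazard}}\label{hazard-proof}
Separating the term $a=0$ in \eqref{parameters} gives
\[
H(x)=q\,\phi(x/\eps)+m\,H(x-1).
\]
Since $\phi$ is $1$-Lipschitz,
\[
q\,\phi(x/\eps)\le q\,\phi\big((x-y)/\eps\big)+qy/\eps\le H(x-y)+qy/\eps .
\]
Moreover, $H(x-1)\le H(x-y)$ and $m+1\le2m$. This proves \eqref{H1}.

For \eqref{H2}, let $z=x-s-\eps$. We may assume that $z\ge0$. For each of the $\lfloor z\rfloor+1$ integers $a$ with $s-1\le a\le s-1+z$, we have $x-1-a\ge\eps$. Each of them contributes $qm^a\ge qm^{s-1}$ to $H(x-1)$. Hence $H(x-1)\ge qm^{s-1}z$. Finally, $qm^{s-1}=2km^s/(\eps^2N)=2k/(\eps^2\ell)$. \qed

\section{Proof of Lemma~\ref{pathwise}}\label{pathwise-proof}
(a) Consider a successful inspection $(j,t,i)$, with $P$ as in \eqref{prospect}. Lists grow only at the end, so $P$ remains the set of predecessors of $i$ in $A_j$. Let $t'\ge t$. If $i\in W_{j,t'}$, the term of \eqref{prospect} for round $t'$ is zero. Otherwise, $j$ is the first layer that contains $i$ at the end of round $t'$. In that case the predecessors of $i$ in $\pi$ are exactly $P\cup W_{j,t'}$, and the term equals $g_{t',i}$.

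For given $i$ and $t'$, the second case occurs for at most one layer. So the prospects of all successful inspections of $i$ sum to at most $G_{T,i}$. Any $k$ inspections involve at most $k$ elements, and credits are non-negative. This proves (a).

(b) Let $V_t$ be the union of $A_1,\ldots,A_{j^*}$ at the end of round $t$. This set is a prefix of the ordering used on that round. By the description of the terms in (a),
\[
C=\sum_{t=1}^T\bm g_t(V_t)=\sum_{t=1}^Tf_t(V_t).
\]
Monotonicity and submodularity give $f_t(O)\le f_t(V_t)+\sum_{i\in O}f_t(i\mid V_t)$. It remains to show that $\sum_tf_t(i\mid V_t)\le v_{j^*,i}$ for every $i$.

The terms of this sum vanish from the round in which $i$ enters $A_{j^*}$ onwards. In every other round, $i$ has an unsuccessful inspection in layer $j^*$, at which $\pi\subseteq V_t$. By submodularity, the counter then increases by at least $f_t(i\mid V_t)$. The increments at the unsuccessful inspections sum to less than $\tau_{j^*,i}$, and also to at most the final value of the counter. Hence they sum to at most $v_{j^*,i}$.

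(c) Write $v=v_{j,i}$ and $\tau=\tau_{j,i}$, and let $U\ge v$ be the final value of the counter. The exposures telescope to $H(\min\{U,\tau\}/L_j)=H(v/L_j)$.

Consider an inspection $(j,t,i)$ that starts with counter value $u$. At this inspection and at each later inspection $(j,t',i)$, the list $\pi$ contains $P\cup W_{j,t'}$. By submodularity, each increment is at most the corresponding term of \eqref{prospect}. So the prospect is at least $U-u\ge v-u$, and the inspection is good whenever $u\le v-L$.

If $v\le L$, then $H((v-L)/L_j)=0$ and there is nothing more to prove. Otherwise, the inspections that start with $u\le v-L$ form a non-empty initial segment of the inspections of this pair. The last of them ends with a counter value $u'>v-L$. Their exposures telescope to $H(\min\{u',\tau\}/L_j)\ge H((v-L)/L_j)$. \qed

\section{Proof of Lemma~\ref{martingale}}\label{martingale-proof}
We reveal the randomness one layer at a time. Order the triples $(j,t,i)$ with $j\le j^*$ lexicographically. For the $h$\textsuperscript{th} triple, let $X_h$ be its success indicator and $Y_h$ its exposure. Set both to zero if no inspection takes place. Let $\mathcal F_h$ be generated by $(X_1,Y_1),\ldots,(X_h,Y_h)$.

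The rewards are fixed in advance, and earlier layers do not depend on later ones. So if the $h$\textsuperscript{th} triple is $(j,t,i)$, then $\mathcal F_{h-1}$ determines the sets $W_{j,t'}$ for \emph{all} rounds $t'$, as well as the current list $A_j$ and its counters. Consequently, it determines whether the inspection takes place, the counter values $u$ and $u'$, and whether the inspection is good.

Suppose that the inspection takes place. All that $\mathcal F_{h-1}$ reveals about $\xi_{j,i}$ is that it exceeds $H(u/L_j)$. By memorylessness, $\zeta=\xi_{j,i}-H(u/L_j)$ is conditionally exponential with mean one. Let $z=H(u'/L_j)-H(u/L_j)$. Since $H$ is continuous, $H(\tau_{j,i}/L_j)=\xi_{j,i}$. Therefore $X_h=\mathbf 1(\zeta\le z)$ and $Y_h=\min\{\zeta,z\}$. For every $c>0$,
\[
\E\big[c^{X_h}e^{-(c-1)Y_h}\,\big|\,\mathcal F_{h-1}\big]=\int_0^zc\,e^{-cy}\,dy+e^{-cz}=1 .
\]
This is the usual exponential martingale identity for counting processes. It holds trivially when no inspection takes place.

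Multiply these factors over all triples with $c=e$, and over the good inspections with $c=e^{-1}$. The second product is also a martingale, because goodness is determined by $\mathcal F_{h-1}$. We obtain
\[
\E\,e^{X-(e-1)Y}=1,\qquad \E\,e^{(1-e^{-1})Y^\circ-X^\circ}=1 .
\]
By Markov's inequality, each exponent exceeds $\ln(1/\eps)$ with probability at most $\eps$. Since $e-1\le2$ and $1-e^{-1}\ge1/2$, the lemma follows. \qed

\section{Proof of Proposition~\ref{fresh}}\label{fresh-proof}
Fix an uncorrelated rule and write $\bar{\bm G}_t=\E[\bm G_t]$. For a given horizon, this vector depends only on $f_1,\ldots,f_t$. An oblivious adversary can therefore use it to define $f_{t+1}$.

Let $Q$ be a large fourth power, let $\Gamma=Q^{3/4}$, and let $D$ be a set of $k$ decoys. The first $k(Q+2\Gamma)$ rounds use the reward $|S\cap D|/k$. They give each decoy the credit $Q+2\Gamma$. The remaining $(N-k)Q$ rounds use
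\[
f_t(S)=\mathbf 1(S\cap R_t\ne\emptyset),\qquad R_t=\{i\notin D:\bar G_{t-1,i}<Q\}.
\]
Before any of these rounds, the total mean credit outside $D$ is less than $(N-k)Q$. So $R_t$ is non-empty. The sets $R_t$ are nested, and hence some element $o$ belongs to all of them. Taking $o$ together with $k-1$ decoys shows that $\OPT_\ell\ge\OPT_k\ge(N-1)Q$.

Since the rule is uncorrelated, $G_{t,i}-\bar G_{t,i}$ is a martingale with increments in $[-1,1]$. By Azuma's inequality, for $i\in R_t$ we have $G_{t-1,i}\le Q+\Gamma$ except with probability $e^{-\Gamma^2/(2T)}$. Lemma~\ref{learner}(b) then gives
\[
\E[p_{t,i}]\le e^{-\Gamma^2/(2T)}+e^{-\eta\Gamma}=o(1)\qquad\text{for all } i\in R_t,
\]
because $T=\Theta(Q)$. So the policy earns $o(Q)$ in expectation after the opening, and at most $kQ+o(Q)$ in total. Since $\B_\ell\ge k(N-1)Q/\ell$, the result follows. \qed

\section{Proof of Proposition~\ref{xos}}\label{xos-proof}
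Fix $0<\delta\le1$, a $k$-set $D$, and an element $o\notin D$. Let $w_i=1+\delta$ for $i\in D$ and $w_i=1$ otherwise. On every round, use the reward
\[
f(S)=\frac1{2N}\max\big\{\bm w(S),\ (N-1)\,\mathbf 1(o\in S)\big\}.
\]
This function is monotone and takes values in $[0,1]$. It is at least $\bm w(S)/(2N)$, with equality whenever $|S|\ge N-1$. Hence $\bm w/(2N)\in\core(f)$.

Conversely, every $\bm g\in\core(f)$ satisfies $g_i\ge f([N])-f([N]\setminus\{i\})=w_i/(2N)$ for all $i$, and it has the same sum as $\bm w/(2N)$. So the core is this single point, and all rules behave identically.

Lemma~\ref{learner}(b) does not use submodularity. It gives $p_{t,i}\le e^{-\eta(t-1)\delta/(2N)}$ for $i\notin D$. The expected number of rounds with $S_t\ne D$ is therefore $O(\sqrt T)$, and the policy earns at most $Tk(1+\delta)/(2N)+O(\sqrt T)$ in expectation. On the other hand, $\OPT_\ell\ge Tf(\{o\})=T(N-1)/(2N)$. Thus no ratio larger than $(1+\delta)\ell/(N-1)$ is achieved. Letting $\delta\to0$ completes the proof. \qed

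\end{document}
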